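\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Question}
\numberwithin{equation}{section}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\PP{{\mathbb P}}
\newcommand{\ft}{\mathcal F}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Almost sure phase retrieval in Fock space]{Almost sure phase retrieval in Fock space:\\ the critical density of separated sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No lattice allows one to recover every function in the Fock space $\ft_\pi(\C)$ from samples of its modulus. We determine when almost every function can be recovered. Take any function in $\ft_\pi(\C)$ and add Gaussian noise whose coefficients in the orthonormal monomial basis are independent, with summable variances that decay at most polynomially. Let $\U$ be any fixed separated set. If the lower Beurling density of $\U$ exceeds $2$, then almost surely the modulus on $\U$ determines the resulting function, up to a global phase, among all functions in $\ft_\pi(\C)$. If the upper Beurling density is less than $2$, then almost surely a continuum of inequivalent functions have the same samples. No irregularity or randomness of $\U$ is needed. In particular, the spectrogram with Gaussian window, sampled on any lattice of density greater than $2$, determines all signals in $L^2(\R)$ outside a Haar null set, and the constant $2$ cannot be lowered. Density exactly $2$ is not treated.
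\end{abstract}

\maketitle

\section{Introduction}

Let $\ft=\ft_\pi(\C)$ be the Fock space of entire functions with finite norm
$$
\|F\|^2=\int_\C |F(z)|^2e^{-\pi|z|^2}\,dA(z).
$$
We write $F\sim H$ if $H=\tau F$ for a constant $\tau$ of modulus one. A function $F\in\ft$ is \emph{determined on} a set $\U\subseteq\C$ if
$$
H\in\ft,\quad |H(\lambda)|=|F(\lambda)|\ \text{ for all }\lambda\in\U\quad\Longrightarrow\quad H\sim F.
$$
If every $F\in\ft$ is determined on $\U$, then $\U$ is called a uniqueness set for phase retrieval. The Bargmann transform turns this into the problem of recovering a signal in $L^2(\R)$ from samples of its spectrogram, which is a basic model for ptychography and for audio processing.

A set is \emph{separated} if the distances between its points are bounded below by a positive constant. Its lower and upper Beurling densities are
$$
D^-(\U)=\liminf_{r\to\infty}\inf_Q\frac{\#(\U\cap Q)}{r^2},\qquad
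D^+(\U)=\limsup_{r\to\infty}\sup_Q\frac{\#(\U\cap Q)}{r^2},
$$
where $Q$ runs through the axis-parallel squares of side $r$. For a lattice $\Lambda$ both are equal to the usual density $D(\Lambda)$. When the complex values of $F$ are available, density governs the sampling problem. By the theorems of Lyubarskii, Seip and Wallst\'en \cite{Lyu,Seip,SW}, a separated set is a set of stable sampling for $\ft$ exactly when its lower density exceeds the Nyquist rate $1$.

For uniqueness sets in phase retrieval there can be no such theorem. Alaifari and Wellershoff \cite{AW} and Grohs and Liehr \cite{GL} showed that no lattice is a uniqueness set. The functions that are not determined on a given lattice are even dense \cite{ABW}. On the other hand, Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness sets of every density greater than $12$ by combining three perturbations of a Liouville set. They concluded that the main obstacle to uniqueness is the regular structure of the sampling set.

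In practice, however, spectrograms are usually sampled on lattices, and one has to recover the signal at hand. Results on uniqueness sets do not say whether failure is then the rule or the exception.

\begin{question}
On which sampling sets is almost every function in $\ft$ determined? Are there lattices among them, and how dense must they be?
\end{question}

We answer this question for all separated sets whose Beurling densities lie strictly on one side of the critical value, and for the Gaussian measures defined in Section~\ref{sec:model}.

\begin{quote}
\emph{On every separated set of lower density greater than $2$, almost every function is determined. On every separated set of upper density less than $2$, almost no function is determined.}
\end{quote}

So once a null set of functions is discarded, phaseless sampling has a density theorem, and its critical value is twice the Nyquist rate. Lattices are then as good as any other set. The competing function $H$ is not restricted in any way.

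The number $2$ is what a count of real parameters suggests. Such a count is not a proof, because the sampling set is arbitrary and its equations may be highly dependent. For instance, no set of samples on the real line distinguishes $F(z)$ from $\overline{F(\bar z)}$. The main work is to limit these dependencies for every set that is spread over the plane.

\section{Results}

\subsection{Random perturbation of the function}\label{sec:model}

The monomials $e_n(z)=(\pi^n/n!)^{1/2}z^n$ form an orthonormal basis of $\ft$.

\begin{definition}
A sequence $(\sigma_n)_{n\ge0}$ of positive numbers is admissible if $\sum_n\sigma_n^2<\infty$ and $\sigma_n\ge c(n+1)^{-\nu}$ for some $c>0$ and some integer $\nu\ge1$.
\end{definition}

Given $F^{\circ}\in\ft$ and an admissible sequence, we consider the random function
\begin{equation}\label{eq:model}
F=F^{\circ}+\sum_{n\ge0}\sigma_n\xi_ne_n,
\end{equation}
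where the $\xi_n$ are independent standard complex Gaussian variables. Almost surely $F\in\ft$. The function $F^{\circ}$ is arbitrary, and the noise may be as small as one likes.

\begin{theorem}\label{thm:above}
Let $\U\subseteq\C$ be separated with $D^-(\U)>2$. For every $F^{\circ}\in\ft$ and every admissible sequence, the function \eqref{eq:model} is almost surely determined on $\U$.
\end{theorem}

\begin{theorem}\label{thm:below}
Let $\U\subseteq\C$ be separated with $D^+(\U)<2$. For every $F^{\circ}\in\ft$ and every admissible sequence, there is almost surely a continuum of pairwise inequivalent functions $H\in\ft$ that have the same modulus on $\U$ as the function \eqref{eq:model}.
\end{theorem}

The exceptional events depend on $\U$. By dilation, both theorems hold in $\ft_\alpha(\C)$ with critical density $2\alpha/\pi$. We make no claim at the critical density, and none about stability.

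\subsection{Gabor phase retrieval on lattices}

The Gabor transform of $f\in L^2(\R)$ is
$$
\mathcal Gf(x,\omega)=2^{1/4}\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi i\omega t}\,dt.
$$
The Bargmann transform $\mathcal B:L^2(\R)\to\ft$ is unitary, maps the Hermite functions $h_n$ to the $e_n$, and satisfies $|\mathcal Gf(x,\omega)|=|\mathcal Bf(z)|e^{-\pi|z|^2/2}$ for $z=x-i\omega$.

A Borel subset of a separable Banach space is \emph{Haar null} if some Borel probability measure vanishes on all of its translates. This is a standard substitute for Lebesgue measure zero in infinite dimensions \cite{HSY}.

\begin{corollary}\label{cor:gabor}
Let $\Lambda\subseteq\R^2$ be a lattice. Let $\mathcal D$ be the set of $f\in L^2(\R)$ that are determined in $L^2(\R)$, up to a global phase, by $(|\mathcal Gf(\lambda)|)_{\lambda\in\Lambda}$. Let $f^{\circ}\in L^2(\R)$, let $(\sigma_n)$ be admissible, and put $f=f^{\circ}+\sum_n\sigma_n\xi_nh_n$.
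\begin{enumerate}
\item If $D(\Lambda)>2$, then $f\in\mathcal D$ almost surely, and the complement of $\mathcal D$ is Haar null.
\item If $D(\Lambda)<2$, then $f\notin\mathcal D$ almost surely, and $\mathcal D$ is Haar null.
\end{enumerate}
\end{corollary}

\subsection{Liouville sets and Baire category}

Following \cite{GLR}, we call $\U$ a Liouville set if every function in $\ft$ that is bounded on $\U$ is constant. Sets of stable sampling have this property \cite[Theorem 2.5]{GLR}. It follows that measure and category give opposite answers between the Nyquist rate and twice that rate.

\begin{corollary}\label{cor:baire}
Let $\U$ be separated with $1<D^-(\U)\le D^+(\U)<2$. Then the functions determined on $\U$ form a dense $G_\delta$ subset of $\ft$ which is Haar null.
\end{corollary}

\subsection{The method}

Suppose that $|H|=|F|$ on $\U$ and $H\not\sim F$. Then $g=H/F$ is a nonconstant meromorphic function that is unimodular on $\U$, and its poles are zeros of $F$. On a large disk we replace $g$ by a rational function with $k$ significant poles. Its infinitesimal deformations have double poles at these points, and those that preserve the modulus on $\U$ have prescribed arguments there, modulo $\pi$.

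The central step is Proposition~\ref{prop:clifford}. It shows that the space of such deformations has real dimension less than $2k$ by a definite amount, whatever the prescribed arguments are. Hence the poles lie very close to an algebraic subset of $\C^k$ of large codimension. The zeros of a random function do not do this.

Theorem~\ref{thm:below} rests on a dual count. Below density $2$, a rational function with real residues on $\U$ has too few parameters to be small at the zeros of $F$.

\subsection{Previous work}

\subsubsection{Uniqueness for all functions}
After \cite{GLR}, de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} constructed separated uniqueness sets, in all dimensions and for Gaussian windows multiplied by polynomials. Like us, they count sign patterns of real polynomials. Their sampling points are chosen at random, whereas ours are given. With four suitable windows, lattices do determine all functions \cite{GLRmulti}, and Sun and Zhou \cite{SZ} showed that lattice density $2$ suffices for this. That amounts to eight measurements per unit area.

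\subsubsection{Special functions on lattices}
Lattice samples suffice within certain subspaces, such as signals supported in a fixed interval \cite{GLinj}. There the competitor is restricted as well. Closer to the present setting, Wellershoff \cite{Wel} proved that the functions which are determined in the whole space form a dense set, for sufficiently dense sampling sets of suitable structure. Corollary~\ref{cor:baire} shows that such a set can be dense and still be null.

\subsubsection{Finite dimensions}
In $\C^n$, a generic frame of $2n$ vectors determines almost every vector \cite{BCE}, and Xu \cite{Xu} proved that $2n-1$ vectors do not suffice. Theorem~\ref{thm:above} reaches the same redundancy with no genericity assumption on the measurements.

\subsubsection{Clifford's theorem}
Proposition~\ref{prop:clifford} is modeled on Clifford's theorem for the curve obtained by gluing two Riemann spheres along the pairs $(\lambda,\bar\lambda)$; see Caporaso \cite{Cap} for such curves. Collinear points give the hyperelliptic case, in which equality occurs. We need a strict inequality for approximate solutions, and we prove it directly.

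\section{Notation}

We write $B_r=\{z\in\C:|z|\le r\}$, and $|E|$ is the area of a set $E\subseteq\C$. The set $\U$ is always separated, and $Z$ is the zero set of $F$. Throughout, $R$ is a large integer and
$$
L=\log R,\qquad b=2\nu+2,\qquad \delta_0=R^{-b-2}.
$$
The constants $c,C>0$ depend only on $\U$ and $(\sigma_n)$, and they may change from line to line. We write
$$
X\preceq Y\quad\text{if}\quad X\le e^{CRL}\,Y.
$$

For $x\in\C$ and $G\in\ft$ let $G_x(z)=G(z+x)e^{-\pi\bar xz-\pi|x|^2/2}$. Then $\|G_x\|=\|G\|$ and
$$
|G(x)|e^{-\pi|x|^2/2}=|G_x(0)|\le\|G\|.
$$
On $B_4$, the function $G_x$ and its first two derivatives are bounded by $C\|G\|$. If $G(x)=0$, then expanding $G_x$ in the basis $(e_n)$ gives
\begin{equation}\label{eq:divide}
\|G/(z-x)\|\le\sqrt\pi\,\|G\|.
\end{equation}

We use Markov's inequality in the following form \cite{Kel}. A real polynomial $Q$ of degree $m$ on $\R^2$ satisfies $\max_{B_r}|\nabla Q|\le m^2r^{-1}\max_{B_r}|Q|$. If $D^-(\U)>0$, every point of a large disk is within a bounded distance of a point of $\U$ in that disk. In that case, therefore,
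\begin{equation}\label{eq:markov}
\max_{B_r}|Q|\le2\max_{\U\cap B_r}|Q|\qquad\text{whenever } r\ge C(1+m^2).
\end{equation}

\section{Zeros of the random function}

Let $\Lambda_0,\dots,\Lambda_m$ be bounded linear functionals on $\ft$. Suppose that $G\in\ft$ satisfies $z^{2\nu}G\in\ft$, $\Lambda_0G\neq0$ and $\Lambda_1G=\dots=\Lambda_mG=0$. Then the function \eqref{eq:model} satisfies
\begin{equation}\label{eq:smallball}
\PP\big(|\Lambda_0F|\le\varepsilon\ \big|\ \Lambda_1F,\dots,\Lambda_mF\big)\le C\varepsilon^2\,\frac{\|z^{2\nu}G\|^2}{|\Lambda_0G|^2}.
\end{equation}
Indeed, the conditional law of $\Lambda_0F$ is complex Gaussian with variance
$$
\min_{\beta\in\C^m}\sum_n\sigma_n^2\Big|\Big(\Lambda_0-\sum_{i\ge1}\beta_i\Lambda_i\Big)e_n\Big|^2\ \ge\ \frac{|\Lambda_0G|^2}{\sum_n\sigma_n^{-2}|\langle G,e_n\rangle|^2}.
$$
The denominator is at most $C\|z^{2\nu}G\|^2$, because the functions $z^{2\nu}e_n$ are orthogonal and have norm at least $c(n+1)^\nu$.

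\subsection{Regularity}

\begin{definition}
A function $F\in\ft$ is $R$-regular if
\begin{enumerate}
\item[(R1)] $\|F\|\le R$,
\item[(R2)] $|F_x(0)|\ge R^{-b}$ for all $x\in(\U\cup(\Z+i\Z))\cap B_{10R}$,
\item[(R3)] $|F_a'(0)|\ge R^{-b}$ for all $a\in Z\cap B_{10R}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Almost surely, the function \eqref{eq:model} is $R$-regular for all large $R$.
\end{lemma}

\begin{proof}
Let $x\in B_{11R}$. We apply \eqref{eq:smallball} with the functions $G$ for which $G_x=1$ and $G_x=z$. Both satisfy $\|z^{2\nu}G\|\le CR^{2\nu}$. Hence
\begin{align*}
\PP(|F_x(0)|\le\varepsilon_0)&\le CR^{4\nu}\varepsilon_0^2,\\
\PP(|F_x(0)|\le\varepsilon_0,\ |F_x'(0)|\le\varepsilon_1)&\le CR^{8\nu}\varepsilon_0^2\varepsilon_1^2.
\end{align*}
So (R2) fails with probability at most $CR^{2+4\nu-2b}=CR^{-2}$.

Suppose that (R1) holds and that (R3) fails at $a$. Put $\varepsilon=R^{-b}$ and choose $x\in\varepsilon(\Z+i\Z)$ with $|x-a|\le\varepsilon$. Taylor's formula for $F_x$ at $a-x$ gives $|F_x'(0)|\le CR\varepsilon$ and $|F_x(0)|\le CR\varepsilon^2$. There are at most $CR^2\varepsilon^{-2}$ possible points $x$, so this event has probability at most $CR^{6+8\nu}\varepsilon^4=CR^{-2}$. The Borel--Cantelli lemma completes the proof.
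\end{proof}

\begin{lemma}\label{lem:zeros}
Let $F$ be $R$-regular, with $R$ large.
\begin{enumerate}
\item[(a)] The zeros of $F$ in $B_{9R}$ are simple and do not belong to $\U$. Distinct points of $(Z\cup\U)\cap B_{9R}$ are at distance at least $3\delta_0$.
\item[(b)] Every square of side $L$ in $B_{9R}$ contains $(1+o(1))L^2$ zeros of $F$, uniformly as $R\to\infty$.
\item[(c)] If $z\in B_{9R}$ and $\dist(z,Z)\ge\delta_0$, then $|F(z)|e^{-\pi|z|^2/2}\ge e^{-CL^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|z|\le1$ we have $F_a(z)=F_a'(0)z+O(R|z|^2)$ if $a\in Z$, and $F_\lambda(z)=F_\lambda(0)+O(R|z|)$ if $\lambda\in\U$. This gives (a).

Let $u=\log|F|-\pi|z|^2/2$, so that $u\le L$. By (R2) and the sub-mean value inequality, the integral of $|u|$ over a unit disk centered in $(\Z+i\Z)\cap B_{10R}$ is at most $CL$. For a test function $\chi$,
$$
\sum_{a\in Z}\chi(a)-\int\chi\,dA=\frac1{2\pi}\int u\,\Delta\chi\,dA.
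$$
Approximate the indicator function of the square from above and from below by test functions that agree with it outside an $\varepsilon L$-neighborhood of the boundary and satisfy $|\Delta\chi|\le C(\varepsilon L)^{-2}$. The number of zeros is then $L^2+O(\varepsilon L^2)+O(\varepsilon^{-2}L)$. This gives (b).

For (c), take $x\in\Z+i\Z$ with $|z-x|\le1$. By Jensen's formula, $F_x$ has $O(L)$ zeros in $B_3$. Divide $F_x$ by the corresponding Blaschke product for $B_3$. By Harnack's inequality the quotient has modulus at least $R^{-C}$ on $B_1$. Each Blaschke factor has modulus at least $\delta_0/6$ at $z-x$.
\end{proof}

\subsection{Zeros avoid algebraic sets}

We use the following theorem of Basu, Pollack and Roy \cite{BPR}. Let $V\subseteq\R^n$ be a real algebraic set of dimension $m$, defined by polynomials of degree at most $\Delta$. Then $s$ polynomials of degree at most $\Delta$ take at most
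\begin{equation}\label{eq:bpr}
\sum_{j=0}^m\binom sj4^j\Delta(2\Delta-1)^{n-1}\le(4s+1)^m(2\Delta)^n
\end{equation}
different sign vectors on $V$.

For $V\subseteq\R^n=\C^k\times\R^{n-2k}$, let $\mathcal E(V,\delta)$ be the event that $F$ is $R$-regular and has distinct zeros $a_1,\dots,a_k\in B_{4R}$ such that $\max_i|a_i-z_i|\le\delta$ for some point $(z_1,\dots,z_k,y)\in V$.

\begin{proposition}\label{prop:avoid}
Let $k\ge1$ and $0<\delta\le1$. Let $V\subseteq\C^k\times\R^{n-2k}$ be a real algebraic set of dimension at most $m\le2k$, defined by polynomials of degree at most $R^{10}$. Then, for large $R$,
$$
\PP(\mathcal E(V,\delta))\le R^{Cn}\delta^{2k-m}.
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:zeros}(b) we may assume that $k\le CR^2$. Apply \eqref{eq:bpr} to the polynomials $x_i-l\delta$, where $x_1,\dots,x_{2k}$ are the first real coordinates and $l$ is an integer with $|l|\le6R/\delta$. This splits $V$ into at most $R^{Cn}\delta^{-m}$ classes. It suffices to show that $\PP(\mathcal E(V',\delta))\le(R^C\delta^2)^k$ for each class $V'$.

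If this event is not empty, fix one function $G$ in it, with corresponding zeros $a_1^0,\dots,a_k^0$. Every $F$ in the event has a zero within $4\delta$ of each $a_i^0$. Therefore
\begin{equation}\label{eq:smallvalues}
|F_{a_i^0}(0)|\le CR\delta,\qquad i=1,\dots,k.
\end{equation}
Choose distinct zeros $w_1,\dots,w_{2\nu}$ of $G$ in $B_{6R}\setminus B_{5R}$, and put
$$
G^{(i)}(z)=\frac{G(z)}{(z-a_i^0)(z-w_1)\cdots(z-w_{2\nu})}.
$$
Repeated use of \eqref{eq:divide} gives $\|z^{2\nu}G^{(i)}\|\le R^C$. The function $G^{(i)}$ vanishes at $a_j^0$ for $j\ne i$, and (R3) gives $|G^{(i)}_{a_i^0}(0)|\ge R^{-C}$. By \eqref{eq:smallball}, the $i$-th inequality in \eqref{eq:smallvalues} has probability at most $R^C\delta^2$, conditionally on the values of $F$ at $a_1^0,\dots,a_{i-1}^0$. Multiplying these bounds proves the claim.
\end{proof}

\section{Auxiliary results}

\subsection{Rational approximation of a quotient}

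For $H\in\ft$ we put $g=H/F$, and we denote by $c_a$ the residue of $g$ at $a\in Z$. Define
$$
A(r,t)=\{a\in Z\cap B_r:\ |c_a|\ge e^{-t}\}.
$$

\begin{lemma}\label{lem:truncate}
Let $F$ be $R$-regular and $\|H\|\le R$, with $R$ large. Let $R\le r\le2R$ and $t>0$, and let $N\ge1$ be an integer. Then there is a polynomial $p$ of degree at most $N$ such that
$$
\Big|g(z)-\sum_{a\in A(r,t)}\frac{c_a}{z-a}-p(z)\Big|\le e^{CL^2}\Big(e^{-t}+\Big(\frac{|z|}{r-1}\Big)^N\Big)
$$
whenever $|z|\le r-2$ and $\dist(z,Z)\ge\delta_0$.
\end{lemma}

\begin{proof}
By (R3) we have $|c_a|\le R^{b+1}$ for $a\in Z\cap B_r$. Let $h=g-\sum_{a\in Z\cap B_r}c_a/(z-a)$. By Lemma~\ref{lem:zeros}(c), $|h|\le e^{CL^2}$ at the points of $B_r$ whose distance from $Z$ is at least $\delta_0$. The maximum principle extends this bound to all of $B_{r-1}$. Let $p$ be the Taylor polynomial of $h$ of degree $N$, and use Cauchy's estimates. The omitted poles contribute at most $CR^2\delta_0^{-1}e^{-t}$.
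\end{proof}

The next lemma is a statement of Liouville type. A nonconstant quotient that is unimodular on $\U$ must have many significant poles.

\begin{lemma}\label{lem:manypoles}
Let $D^-(\U)>0$, and let $F$ be $R$-regular for all large $R$. Suppose that $H\in\ft$ satisfies $|H|=|F|$ on $\U$ and $H\not\sim F$. Then $\#A(R,R^{1/3})\ge R^{1/4}$ for all large $R$.
\end{lemma}

\begin{proof}
We have $|g|=1$ on $\U$, and $g$ is not constant. Fix $z_0\notin Z$ with $|g(z_0)|\ne1$. Put $t=R^{1/3}$ and $A=A(R,t)$, and suppose that $k=\#A<R^{1/4}$. Let $\tilde g$ be the rational approximation of $g$ given by Lemma~\ref{lem:truncate} with $r=R$ and $N=\lceil t\rceil$. Its error at $z_0$ and on $\U\cap B_{R/4}$ is at most $e^{CL^2-t}$. The function
$$
Q(z)=\big(|\tilde g(z)|^2-1\big)\prod_{a\in A}|z-a|^2
$$
is a real polynomial of degree at most $4t$, and $|Q|\le e^{-t/2}$ on $\U\cap B_{R/4}$. Since $t^2=o(R)$, inequality \eqref{eq:markov} gives $|Q(z_0)|\le2e^{-t/2}$. On the other hand, $|Q(z_0)|\ge\gamma^{k+1}$ for some $\gamma>0$ that does not depend on $R$. For large $R$ these bounds are incompatible.
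\end{proof}

\subsection{Rational functions with prescribed arguments}

In this subsection $D^-(\U)>2$, the function $F$ is $R$-regular, and $R$ is large. Let $R\le r\le3R$, and put
\begin{equation}\label{eq:parameters}
N=\lceil RL^{20}\rceil,\qquad r^*=r+RL^{-20}.
\end{equation}
Let $A\subseteq Z\cap B_{r-L^3}$ be a set of $k\ge R^{1/4}$ points. We denote by $\mathcal T$ the space of functions
\begin{equation}\label{eq:tangent}
\phi(z)=\sum_{a\in A}\Big(\frac{x_a}{z-a}+\frac{y_a}{(z-a)^2}\Big)+\sum_{l=0}^Np_l\Big(\frac zr\Big)^l
\end{equation}
with complex coefficients, and by $\|\phi\|_{\mathcal T}$ the Euclidean norm of the coefficient vector. The real dimension of $\mathcal T$ is $4k+2(N+1)$.

\begin{proposition}\label{prop:clifford}
Let $(\theta_\lambda)_{\lambda\in\U}$ be arbitrary numbers of modulus one. Let $K$ be a real subspace of $\mathcal T$ such that
\begin{equation}\label{eq:nearkernel}
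|\re(\theta_\lambda\phi(\lambda))|\le e^{-RL^2}\|\phi\|_{\mathcal T},\qquad \phi\in K,\quad\lambda\in\U\cap B_{r^*}.
\end{equation}
Then $\dim_\R K\le2k-kL^{-5}$.
\end{proposition}

\begin{proof}
At a sampling point, one real condition on $\phi\in K$ produces an approximate complex zero. We use such zeros to cancel all poles except for a sparse set of simple ones. We then show that the functions which remain form a space of negligible dimension.

\smallskip
\emph{Step 1: matching poles with sampling points.}
Put $\rho=L^2$. Let $A'$ be a maximal $10\rho$-separated subset of $A$, and let $s=\#A'$. By Lemma~\ref{lem:zeros}(b),
\begin{equation}\label{eq:s}
s\ge ckL^{-4}\ge cR^{1/4}L^{-4}.
\end{equation}
Partition the plane into axis-parallel squares of side $L$, which we call cells. Since $D^-(\U)>2$, every cell $Q\subseteq B_{9R}$ satisfies
$$
\#(\U\cap Q)\ge2\,\#(Z\cap Q)+1.
$$
Assign one point of $\U$ to each $a\in A'$, and two points of $\U$ to each $a\in A\setminus A'$. We take these points in the cell of $a$, and we use no point twice. They form a set $S$ with $\#S=2k-s$. Choose also one point of $\U\setminus S$ in every cell contained in $B_{r^*}$. These points form a set $\Gamma$.

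Let $\Pi(z)$ be the product of the factors $(z-\lambda)/(z-a)$ over all assigned pairs $(a,\lambda)$. We claim that
\begin{equation}\label{eq:Pi}
|\Pi(z)|^{\pm1}\preceq1\qquad\text{if } z\in B_{4R}\text{ and }\dist(z,A\cup S)\ge\delta_0.
\end{equation}
A factor with $|z-a|\ge4L$ contributes $O(L/|z-a|)$ to $\log|\Pi(z)|$. By Lemma~\ref{lem:zeros}(b), these contributions add up to $O(RL)$. There are $O(L^2)$ other factors, and each contributes $O(L)$. This proves \eqref{eq:Pi}.

\smallskip
\emph{Step 2: a projection with small diagonal.}
Put $\kappa=L^{41}/R$ and
$$
\varphi(z)=\kappa\dist(z,B_r)^2,\qquad w(z)=\min\{1,\dist(z,A')/\rho\}\,e^{-\varphi(z)}.
$$
The gradient of $\varphi$ is $2\kappa$-Lipschitz, and $0\le\varphi\le RL$ on $B_{r^*}$. Let $\mathcal R$ be the space of rational functions that are $O(|z|^{2N})$ at infinity and whose finite poles are simple and lie in $A'$. For $\psi\in\mathcal R$, the function $|\psi|w$ extends continuously to $\C$. We claim that
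\begin{align}
\sup_\C|\psi w|^2&\le CL^{-2}\sum_{\lambda\in\Gamma}|\psi w|^2(\lambda)&&\text{for all }\psi\in\mathcal R,\label{eq:lev1}\\
\sup_\C|\psi w|^2&\le C\kappa L^2\sum_{\lambda\in\Gamma}|\psi w|^2(\lambda)&&\text{for polynomials }\psi\in\mathcal R.\label{eq:lev0}
\end{align}

For $|z|=r+t$ with $t\ge0$, the maximum principle gives
$$
|\psi w|(z)\le e^{2Nt/R-\kappa t^2}\max_{|\zeta|=r}|\psi w|(\zeta).
$$
So $|\psi|w$ attains its maximum at a point $z_1$ with $|z_1|\le r+3RL^{-21}$. On the disk of radius $\rho$ about $z_1$ we have $\varphi=\re l+O(1)$, where $l$ is a complex affine function. At most one point $a\in A'$ lies within $2\rho$ of $z_1$. If there is one, put $h=\psi e^{-l}(z-a)/\rho$, and otherwise put $h=\psi e^{-l}$. Then $h$ is holomorphic on the disk, and $|h|$ is comparable to $|\psi|w$ there. In particular $|h|\le C|h(z_1)|$. By Cauchy's estimate, $|\psi|w\ge c\sup_\C|\psi|w$ on the disk of radius $c\rho$ about $z_1$. This disk lies in $B_{r^*}$ and contains at least $c(\rho/L)^2=cL^2$ points of $\Gamma$. This proves \eqref{eq:lev1}.

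If $\psi$ is a polynomial, we apply the same argument to $|\psi|e^{-\varphi}$, with $\kappa^{-1/2}$ in place of $\rho$. Note that $\rho=o(\kappa^{-1/2})$ and $\kappa^{-1/2}=o(RL^{-21})$. We obtain a disk of radius $c\kappa^{-1/2}$ in $B_{r^*}$ on which $|\psi|e^{-\varphi}\ge c\sup_\C|\psi|e^{-\varphi}$. Since $A'$ is $10\rho$-separated, at least half of the cells in this disk are at distance more than $\rho$ from $A'$. On these cells $w=e^{-\varphi}$. This proves \eqref{eq:lev0}.

Let $P$ be the orthogonal projection of $\ell^2(\Gamma)$ onto $\{\psi w|_\Gamma:\psi\in\mathcal R\}$. Write $P=P^0+P^1$, where $P^0$ projects onto the subspace coming from polynomials. Then $\tr P^1\le s$ and $\tr P\le s+2N+1$. By \eqref{eq:lev1} and \eqref{eq:lev0}, the diagonal entries satisfy $P_{\lambda\lambda}\le CL^{-2}$ and $P^0_{\lambda\lambda}\le C\kappa L^2$. Hence
\begin{equation}\label{eq:diagonal}
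\begin{split}
\sum_{\lambda\in\Gamma}P_{\lambda\lambda}^2
&=\sum_{\lambda\in\Gamma}P_{\lambda\lambda}P^1_{\lambda\lambda}+\sum_{\lambda\in\Gamma}P^0_{\lambda\lambda}P_{\lambda\lambda}\\
&\le CL^{-2}s+C\kappa L^2(s+2N+1)=o(s).
\end{split}
\end{equation}
The last step uses \eqref{eq:s} and $\kappa L^2N=O(L^{63})$.

\smallskip
\emph{Step 3: cancelling the poles.}
Let $K_1$ be the space of those $\phi\in K$ for which $\im(\theta_\lambda\phi(\lambda))=0$ for all $\lambda\in S$. Then
\begin{equation}\label{eq:K1}
\dim_\R K\le2k-s+\dim_\R K_1.
\end{equation}
Let $\phi\in K_1$. By \eqref{eq:nearkernel}, $|\phi|\le e^{-RL^2}\|\phi\|_{\mathcal T}$ on $S$. The finite poles of $\phi/\Pi$ are simple and lie in $A'\cup S$. Let $\psi$ be obtained from $\phi/\Pi$ by subtracting its principal parts at the points of $S$. Then $\psi\in\mathcal R$, and $\psi=O(|z|^N)$ at infinity.

By \eqref{eq:Pi} and Lemma~\ref{lem:zeros}(a), the residues of $1/\Pi$ have modulus $\preceq1$. Consequently, on the set described in \eqref{eq:Pi},
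\begin{equation}\label{eq:psi}
|\phi-\Pi\psi|\preceq e^{-RL^2}\|\phi\|_{\mathcal T}.
\end{equation}
The coefficients of $\phi$ are given by Cauchy integrals over the circles $|z-a|=\delta_0$, $a\in A$, and $|z|=r$. On these circles \eqref{eq:Pi} and \eqref{eq:psi} hold, and $w\ge R^{-C}$. Thus
$$
\|\phi\|_{\mathcal T}\preceq\sup_\C|\psi w|+e^{-RL^2}\|\phi\|_{\mathcal T}.
$$
The last term can be absorbed. By \eqref{eq:lev1}, the vector $v=\psi w|_\Gamma$ satisfies $\|\phi\|_{\mathcal T}\preceq\|v\|_2$. In particular the linear map $\phi\mapsto v$ is injective on $K_1$. Let $K_2\subseteq\ell^2(\Gamma)$ be its image, and put $\theta'=\theta\,\Pi/|\Pi|$ on $\Gamma$. From \eqref{eq:nearkernel}, \eqref{eq:Pi} and \eqref{eq:psi} we obtain
\begin{equation}\label{eq:K2}
\|\re(\theta'v)\|_2\le e^{-RL^2/2}\|v\|_2,\qquad v\in K_2.
\end{equation}

\smallskip
\emph{Step 4: averaging over multipliers.}
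For integers $0\le j_1,j_2\le3R$, consider the polynomial
$$
m(z)=\Big(1+\frac z{8R}\Big)^{j_1}\Big(1+\frac{iz}{8R}\Big)^{j_2}.
$$
On $B_{4R}$ we have $|m|^{\pm1}\le2^{6R}$. Since $\deg m\le N$, the space $mK_2$ lies in the range of $P$. Put $\vartheta=\theta'\,\overline m/|m|$. By \eqref{eq:K2},
$$
\|\re(\vartheta v)\|_2\le\tfrac14\|v\|_2,\qquad v\in mK_2.
$$
Let $U$ be the diagonal unitary matrix with entries $U_\lambda=\overline{\vartheta_\lambda}^{\,2}$. Then $v+U\bar v=2\bar\vartheta\re(\vartheta v)$. Hence the real-linear operator $v\mapsto PU\overline{Pv}$ is bounded below by $1/2$ on $mK_2$, which has the same dimension as $K_1$. The square of its Hilbert--Schmidt norm over $\R$ is $2\tr(PU\overline PU^*)$. Therefore
\begin{equation}\label{eq:trace}
\dim_\R K_1\le8\tr(PU\overline PU^*)=8\sum_{\lambda,\mu\in\Gamma}P_{\lambda\mu}^2\,U_\mu\overline{U_\lambda}.
\end{equation}

Neither the left side nor $P$ depends on $j_1,j_2$, so we may average over these integers. We take them independent, each being the sum of three independent uniform variables on $\{0,\dots,R-1\}$. Let
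$$
\alpha_1(z)=\arg\Big(1+\frac z{8R}\Big),\qquad\alpha_2(z)=\arg\Big(1+\frac{iz}{8R}\Big).
$$
On $B_{4R}$ these angles lie in $[-\pi/6,\pi/6]$. They describe the directions in which $z$ is seen from $-8R$ and from $8iR$. The line through these two points misses $B_{4R}$. So $(\alpha_1,\alpha_2)$ is injective on $B_{4R}$ and has an invertible differential there. By compactness and scaling,
$$
\max_{l=1,2}|\alpha_l(\lambda)-\alpha_l(\mu)|\ge c|\lambda-\mu|/R,\qquad\lambda,\mu\in B_{4R}.
$$
We have $U=\overline{\theta'}^{\,2}e^{2i(j_1\alpha_1+j_2\alpha_2)}$. Writing $\beta_l=\alpha_l(\mu)-\alpha_l(\lambda)$, we find that
$$
\big|\mathbb E\,U_\mu\overline{U_\lambda}\big|=\prod_{l=1}^2\Big|\frac{\sin R\beta_l}{R\sin\beta_l}\Big|^3\le\frac C{(1+|\lambda-\mu|)^3}.
$$
This kernel has bounded row sums on the separated set $\Gamma$. Moreover,
$$
|P_{\lambda\mu}|^2\le P_{\lambda\lambda}P_{\mu\mu}\le\tfrac12(P_{\lambda\lambda}^2+P_{\mu\mu}^2).
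$$
Hence \eqref{eq:trace} and \eqref{eq:diagonal} give $\dim_\R K_1\le C\sum_\lambda P_{\lambda\lambda}^2=o(s)$. By \eqref{eq:K1} and \eqref{eq:s}, we conclude that $\dim_\R K\le2k-s/2\le2k-kL^{-5}$.
\end{proof}

\subsection{Functions with real residues}

Let $\mathcal M$ be the real vector space of meromorphic functions on $\C$ whose poles are simple, lie in $\U$, and have real residues. For $\omega\in\mathcal M$ put
$$
\omega^*(z)=|\omega(z)|\min\{1,\dist(z,\U)\}.
$$
This function extends continuously to $\C$, with $\omega^*(\lambda)=|\Res_\lambda\omega|$ for $\lambda\in\U$.

\begin{proposition}\label{prop:residues}
Let $D^+(\U)<2$, and let $F$ be given by \eqref{eq:model}. Almost surely there is a finite constant $C_F$ such that every rational function $\omega\in\mathcal M$ satisfies
\begin{equation}\label{eq:residues}
\sup_{z\in\C}\omega^*(z)e^{-3\sqrt{|z|}}\le C_F\sup_{a\in Z}|\omega(a)|e^{-2\sqrt{|a|}}.
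\end{equation}
\end{proposition}

We shall use the following facts \cite[Theorem 4.1.9]{Hor}. Let $(u_n)$ be subharmonic on a domain and locally uniformly bounded above. Unless $u_n\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup\max_E(u_n-f)\le\max_E(u-f)$ for every compact set $E$ and every continuous function $f$.

\begin{proof}
Fix $\varepsilon>0$ with $D^+(\U)<2-3\varepsilon$.

\smallskip
\emph{Step 1: an almost sure property of the zeros.}
For $S\subseteq\U\cap B_{4R}$ and an integer $j\ge0$, let $\mathcal M(S,j)$ be the space of functions
$$
\Omega(z)=\sum_{\lambda\in S}\frac{\gamma_\lambda}{z-\lambda}+p(z),\qquad\gamma_\lambda\in\R,\quad\deg p<j.
$$
Its real dimension is $m=\#S+2j$. Suppose that $m\le(2-\varepsilon)k$, where $1\le k\le CR^2$. Consider the tuples $(z_1,\dots,z_k,\Omega)$ in which the coefficient vector of $\Omega$ has norm one and the polynomial $\Omega\prod_{\lambda\in S}(z-\lambda)$ vanishes at every $z_i$. They form an algebraic subset of $\R^{2k+m}$. Its dimension is at most $m$, because each $\Omega$ occurs in only finitely many tuples.

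For given $k$ there are at most $R^{Ck}$ choices of $(S,j)$. We apply Proposition~\ref{prop:avoid} with $\delta=R^{-M}$. If the constant $M$ is large enough, then $\sum_R\sum_{k\ge1}R^{Ck-M\varepsilon k}<\infty$. Hence, almost surely, for all large $R$ the function $F$ is $R$-regular and has the following property.

\begin{itemize}
\item[$(*)$] If $\Omega\in\mathcal M(S,j)$ is not zero, and if $k\ge1$ points of $Z\cap B_{4R}$ lie within $R^{-M}$ of the zero set of $\Omega$, then $\#S+2j>(2-\varepsilon)k$.
\end{itemize}

We fix such an $F$ and suppose that \eqref{eq:residues} fails for every constant.

\smallskip
\emph{Step 2: rescaling.}
Let $\omega_n$ violate \eqref{eq:residues} with the constant $n$. Let $x_n$ be a point where the left side is attained, and normalize $\omega_n^*(x_n)=1$. Then
$$
\omega_n^*(z)\le e^{3\sqrt{|z-x_n|}},\qquad|\omega_n(a)|\le n^{-1}e^{2\sqrt{|a-x_n|}-\sqrt{|x_n|}}\quad(a\in Z).
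$$
If $(x_n)$ is unbounded, pass to a subsequence with $|x_n|\to\infty$ and put $R_n=\lceil|x_n|\rceil$. If $(x_n)$ is bounded, a subsequence of $(\omega_n,x_n)$ converges to a pair $(\omega,x)$ with $\omega\in\mathcal M$, $\omega^*(x)=1$ and $\omega=0$ on $Z$. In that case we use this one pair for all $R$. In both cases we obtain a sequence of triples $(\omega,x,R)$ with $R\to\infty$ and $|x|\le R$ such that, with $\ell=R^{1/4}$,
\begin{equation}\label{eq:triple}
\omega^*(x)=1,\quad\omega^*(z)\le e^{3\sqrt{|z-x|}},\quad|\omega(a)|\le e^{1-\ell^2+2\sqrt{|a-x|}}\ \ (a\in Z).
\end{equation}
All limits below are taken along this sequence, and we pass to subsequences freely.

We use the coordinate $\zeta=(z-x)/\ell$, and we write $\hat a$ for the $\zeta$-coordinate of a point $a$. By Lemma~\ref{lem:zeros}(b), the measures $\ell^{-2}\sum_{a\in Z}\delta_{\hat a}$ converge locally to area measure. Every limit of the corresponding measures for $\U$ is at most $D^+(\U)$ times area measure.

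Let $X\subseteq Z\cup\U$ be sets whose rescalings lie in a fixed disk, and suppose that $\ell^{-2}\sum_{a\in X}\delta_{\hat a}\to\mu$. For continuous $\chi$ and fixed $M'\ge1$ we have, uniformly in $\beta\in\C$,
\begin{equation}\label{eq:potential}
\frac1{\ell^2}\sum_{a\in X}\chi(\hat a)\log\frac{\max\{|\hat a-\beta|,R^{-M'}\}}{1+|\beta|}\longrightarrow\int\chi(\zeta)\log\frac{|\zeta-\beta|}{1+|\beta|}\,d\mu(\zeta).
\end{equation}
To see this, first truncate the distance from below at a fixed $\varrho>0$ on both sides. The convergence then follows from equicontinuity. A disk of radius $t\ge L/\ell$ contains $O(t^2\ell^2)$ of the points $\hat a$. So the truncation changes each side by at most $O(\varrho^2\log(1/\varrho))+O(L^3\ell^{-2})$, and \eqref{eq:potential} follows.

Fix $T>0$, and multiply $\omega$ by the product of the factors $\zeta-\hat\lambda$ over all $\lambda\in\U$ with $|\hat\lambda|\le T$. Let $u$ be $\ell^{-2}$ times the logarithm of the modulus of the result. Then $u$ is subharmonic for $|\zeta|<T$. By \eqref{eq:potential}, the difference $u-\ell^{-2}\log\omega^*$ converges locally uniformly in this disk to the logarithmic potential of a measure with density at most $2$. This potential is continuous. We now apply the facts recalled above, together with \eqref{eq:triple} and a diagonal argument in $T$. We find that $\ell^{-2}\log|\omega|$ converges in $L^1_{\rm loc}(\C)$ to a function $\Psi\le0$, that $\Psi+\pi|\zeta|^2$ is subharmonic, and that
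\begin{equation}\label{eq:hartogs}
\limsup\,\max_{\zeta\in E}\ \ell^{-2}\log\omega^*\le\max_E\Psi\qquad\text{for compact }E.
\end{equation}
In particular $\Psi(0)=0$.

\smallskip
\emph{Step 3: approximation with few parameters.}
The sets $E_\tau=\{\Psi\ge-\tau\}$, $\tau>0$, are closed. Suppose that $\zeta\in E_{\tau/2}$. The mean of $\Psi$ over the disk of area $\tau/2$ about $\zeta$ is at least $-3\tau/4$. Since $\Psi\le0$, the set $E_\tau$ covers at least a quarter of this disk. It follows that every $E_\tau$ has positive area, and that $E_{1/8}$ is bounded if $|E_{1/4}|<\infty$. We choose numbers $\tau$ and $T<T'$ and an integer $j$ as follows. In both cases we require that $|\{\Psi=-\tau\}|=0$, and we put $\mathsf a(T)=|E_\tau\cap B_T|$.

If $|E_{1/4}|<\infty$, take $0<\tau<1/8$. Take $T$ with $E_\tau\subseteq B_T$, and put $T'=2T$ and $j=0$.

If $|E_{1/4}|=\infty$, take $1/4<\tau<1/2$. Choose $\eta>0$ with $(1+\eta)^3D^+(\U)\le2-3\varepsilon$, and put $T'=(1+\eta)T$ and $j=\lceil\ell^2/\log(1+\eta)\rceil$. Since $\mathsf a(T)\le\pi T^2$, there are arbitrarily large $T$ with $\mathsf a(T')\le(1+\eta)^3\mathsf a(T)$. We take one for which also $\varepsilon\,\mathsf a(T)>2/\log(1+\eta)$.

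Choose a circle about $x$, of radius $T'\ell+O(1)$, whose distance from $\U$ is at least $R^{-1}$. Inside it, $\omega$ is the sum of its principal parts and of its Cauchy integral $h$ over the circle. In the first case, \eqref{eq:hartogs} shows that $|h|\le e^{-(\tau-o(1))\ell^2}$ for $|\zeta|\le T$, and we put $p=0$. In the second case, $|\omega|\le e^{o(\ell^2)}$ on the circle by \eqref{eq:triple}. The Taylor polynomial $p$ of $h$ at $x$ of degree $j-1$ then satisfies $|h-p|\le e^{-\tau\ell^2}$ for $|\zeta|\le T$.

Let $S$ be the set of poles inside the circle whose residues have modulus at least $e^{-\tau\ell^2}$. Let $\Omega\in\mathcal M(S,j)$ be the sum of $p$ and the principal parts of $\omega$ at $S$. Then
\begin{equation}\label{eq:Omega}
|\omega-\Omega|\le e^{-(\tau-o(1))\ell^2}\qquad\text{if }|\zeta|\le T\text{ and }\dist(z,\U)\ge\delta_0.
\end{equation}
By \eqref{eq:hartogs}, a compact set disjoint from $E_\tau$ eventually contains no rescaled point of $S$. Hence $\#S\le(D^+(\U)\,\mathsf a(T')+o(1))\ell^2$. In both cases we obtain, for large $R$,
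\begin{equation}\label{eq:count}
\#S+2j\le(2-2\varepsilon)\,\mathsf a(T)\,\ell^2.
\end{equation}

\smallskip
\emph{Step 4: many zeros of $F$ are close to zeros of $\Omega$.}
The set $W=\{\Psi>-\tau\}\cap B_T$ has area $\mathsf a(T)>0$. By \eqref{eq:Omega}, the functions $\ell^{-2}\log|\Omega|$ converge to $\Psi$ in measure on $W$. In particular $\Omega\neq0$ for large $R$.

Factoring $\Omega$, we write $\log|\Omega|$ as a constant plus $O(\ell^2)$ terms of the form $\pm\log(|\zeta-\beta|/(1+|\beta|))$. These terms lie in a fixed compact subset of $L^1(B_T)$. The constant is $O(\ell^2)$ because of the convergence on $W$. So we may assume that $\ell^{-2}\log|\Omega|\to\widetilde\Psi$ in $L^1(B_T)$, where $\widetilde\Psi=\Psi$ almost everywhere on $W$.

Let $X$ be the set of $a\in Z$ with $|\hat a|\le T$ whose distance from the zero set of $\Omega$, in the variable $z$, exceeds $R^{-M}$. Let $\mu$ be the limit of the measures $\ell^{-2}\sum_{a\in X}\delta_{\hat a}$. It is at most area measure. The points of $X$ are also at distance at least $\delta_0$ from the poles of $\Omega$. We may therefore apply \eqref{eq:potential} to each term of $\log|\Omega|$. For continuous $\chi\ge0$ this gives
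$$
\frac1{\ell^2}\sum_{a\in X}\chi(\hat a)\,\frac{\log|\Omega(a)|}{\ell^2}\longrightarrow\int\chi\,\widetilde\Psi\,d\mu.
$$
By \eqref{eq:triple} and \eqref{eq:Omega}, we have $\ell^{-2}\log|\Omega(a)|\le-\tau+o(1)$ on $X$. Hence $\widetilde\Psi\le-\tau$ holds $\mu$-almost everywhere, and so $\mu(W)=0$. The total mass of $\mu$ is thus at most $|B_T|-\mathsf a(T)$. It follows that at least $(\mathsf a(T)-o(1))\ell^2$ points of $Z\cap B_{4R}$ lie within $R^{-M}$ of the zero set of $\Omega$. Together with \eqref{eq:count}, this contradicts $(*)$.
\end{proof}

\section{Proofs of the main results}

\subsection{Above the critical density}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Suppose that $F$ is $R$-regular for all large $R$, and that some $H\in\ft$ satisfies $|H|=|F|$ on $\U$ and $H\not\sim F$. We shall show that, for every large $R$, the event $\mathcal E(V,e^{-R})$ occurs for some $V$ in a list of algebraic sets that does not depend on $F$ or $H$. We then show that this has probability zero.

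\smallskip
\emph{Step 1: a gap in the poles.}
Let $J=\lceil L^8\rceil$. For $1\le j\le J$ put
$$
r_j=R(1+j/J),\qquad t_j=jRL^3,\qquad A_j=A(r_j,t_j).
$$
The sets $A_j$ increase with $j$. By Lemmas~\ref{lem:manypoles} and~\ref{lem:zeros}(b), their cardinalities lie between $R^{1/4}$ and $CR^2$. Since $(1+L^{-6})^{J-1}>CR^2$, there is an index $j<J$ such that $k=\#A_j$ and $k'=\#A_{j+1}$ satisfy
\begin{equation}\label{eq:gap}
k'-k\le kL^{-6}.
\end{equation}
Put $A=A_j$ and $r=r_j+L^3$, and define $N$ and $r^*$ by \eqref{eq:parameters}. Then $r^*/(r_{j+1}-1)\le1-1/(4J)$ and $N/(4J)\ge t_{j+1}$. So Lemma~\ref{lem:truncate} provides a rational function
$$
\tilde g(z)=\sum_{a\in A_{j+1}}\frac{c_a}{z-a}+p(z),\qquad\deg p\le N,
$$
with $|g-\tilde g|\preceq e^{-t_{j+1}}$ on $\U^*=\U\cap B_{r^*}$. Recall that $|g|=1$ on this set.

\smallskip
\emph{Step 2: linearization.}
For $\phi\in\mathcal T$ with coefficients as in \eqref{eq:tangent}, define
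$$
g_\phi(z)=\sum_{a\in A}\frac{c_a+x_a}{z-a-y_a/c_a}+\sum_{a\in A_{j+1}\setminus A}\frac{c_a}{z-a}+p(z)+\sum_{l=0}^Np_l\Big(\frac zr\Big)^l.
$$
Let $\Phi(\phi)=(|g_\phi(\lambda)|^2-1)_{\lambda\in\U^*}$. We consider this map on the ball
$$
\|\phi\|_{\mathcal T}\le\varrho,\qquad\varrho=e^{-t_j-RL^3/2}.
$$
Since $|c_a|\ge e^{-t_j}$ for $a\in A$, we have $|x_a|\le|c_a|$ and $|y_a/c_a|\le e^{-R}$ on this ball. So the poles of $g_\phi$ stay at distance at least $\delta_0$ from $\U^*$. We also have $(r^*/r)^N\le e^{2R}$. Direct differentiation shows that the first derivatives of $g_\phi(\lambda)$ with respect to the coefficients are $\preceq1$, and that the second derivatives are $\preceq e^{t_j}$. Hence
\begin{equation}\label{eq:Phi}
\|\Phi(0)\|\preceq e^{-t_{j+1}},\qquad\|D^2\Phi\|\preceq e^{t_j}\ \text{ on the ball}.
\end{equation}

The differential at the origin is
$$
D\Phi(0)\phi=\big(2\re(\overline{\tilde g(\lambda)}\,\phi(\lambda))\big)_{\lambda\in\U^*}.
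$$
Let $\mathcal T_1$ be the real span of its right singular vectors with singular value at least $e^{-RL^2}$, and let $q=\dim_\R\mathcal T_1$. Since $2|\tilde g|\ge1$ on $\U^*$, the orthogonal complement of $\mathcal T_1$ satisfies \eqref{eq:nearkernel} with $\theta_\lambda=\overline{\tilde g(\lambda)}/|\tilde g(\lambda)|$. By Proposition~\ref{prop:clifford},
\begin{equation}\label{eq:rank}
q\ge2k+2(N+1)+kL^{-5}.
\end{equation}

\smallskip
\emph{Step 3: an exact solution of $q$ equations.}
Among the rows of $D\Phi(0)|_{\mathcal T_1}$, choose $q$ rows whose determinant has maximal modulus. Let $I\subseteq\U^*$ be their index set, let $\Phi_I$ be the corresponding part of $\Phi$, and put $\mathsf M=D\Phi_I(0)|_{\mathcal T_1}$. By Cramer's rule, every other row is a combination of the chosen ones with coefficients in $[-1,1]$. Thus $\|\mathsf M^{-1}\|\le R^Ce^{RL^2}$.

By \eqref{eq:Phi}, the map $\phi\mapsto\phi-\mathsf M^{-1}\Phi_I(\phi)$ has a differential of norm at most $1/2$ on the ball of radius $\varrho$ in $\mathcal T_1$. Since $t_{j+1}=t_j+RL^3$, it moves the origin by at most $\varrho/2$. It therefore has a fixed point $\phi$ in this ball. At this point $\Phi_I(\phi)=0$, and $D\Phi_I(\phi)$ has rank $q$.

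\smallskip
\emph{Step 4: the algebraic set.}
Consider all rational functions
$$
G(z)=\sum_{i=1}^{k'}\frac{\gamma_i}{z-z_i}+\sum_{l=0}^N\beta_lz^l.
$$
The parameters $(z_i,\gamma_i,\beta_l)$ range over $\R^n$, where $n=4k'+2(N+1)$. For $\lambda\in I$, the expression
$$
Q_\lambda=\big(|G(\lambda)|^2-1\big)\prod_{i=1}^{k'}|\lambda-z_i|^2
$$
is a real polynomial of degree at most $2k'+2$ in these parameters. With one more real variable $u$, define $V=V(k,k',I)\subseteq\R^{n+1}$ by
$$
Q_\lambda=0\quad(\lambda\in I),\qquad u\cdot\det\big(\langle\nabla Q_\lambda,\nabla Q_\mu\rangle\big)_{\lambda,\mu\in I}=1.
$$
We regard $z_1,\dots,z_k$ as the first coordinates. The equations have degree at most $CR^4$. The last one forces the gradients of the $Q_\lambda$ to be independent, so $V$ is empty or a manifold of dimension $n-q$. By \eqref{eq:gap} and \eqref{eq:rank},
\begin{equation}\label{eq:dimension}
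n-q\le2k-kL^{-5}+4kL^{-6}\le2k-\tfrac12kL^{-5}.
\end{equation}
The function $g_\phi$ from Step 3 gives a point of $V$ whose first $k$ complex coordinates are $a+y_a/c_a$, $a\in A$. These are within $e^{-R}$ of distinct zeros of $F$ in $B_{4R}$. So the event $\mathcal E(V,e^{-R})$ occurs.

\smallskip
\emph{Step 5: the union bound.}
Let $\mathcal E_R$ be the union of the events $\mathcal E(V(k,k',I),e^{-R})$ over all $R^{1/4}\le k\le CR^2$, all $k\le k'\le2k$, and all $I\subseteq\U\cap B_{4R}$ for which $q=\#I\le n$ satisfies \eqref{eq:dimension}. For given $k$ there are at most $R^{C(k+N)}$ such events. By Proposition~\ref{prop:avoid},
$$
\PP(\mathcal E_R)\le\sum_{k\ge R^{1/4}}\exp\Big(CL(k+RL^{20})-\tfrac12RkL^{-5}\Big)\le e^{-R}
$$
for large $R$. So almost surely only finitely many of the events $\mathcal E_R$ occur. Steps 1--4 show that all but finitely many occur if $F$ is regular for all large $R$ and is not determined on $\U$. In view of Lemma~\ref{lem:regular}, the theorem follows.
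\end{proof}

\subsection{Below the critical density}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Choose $\lambda_*\notin\U$ and put $\U'=\U\cup\{\lambda_*\}$. This set is separated and has upper density less than $2$. Fix a function $F$ for which the conclusions of Lemma~\ref{lem:regular} and Proposition~\ref{prop:residues} hold for $\U'$. In this proof, constants may depend on $F$.

Let $\mathcal X$ be the Banach space of complex sequences $(x_a)_{a\in Z}$ with
$$
\|x\|_{\mathcal X}=\sum_a|x_a|e^{2\sqrt{|a|}}<\infty,\qquad\sum_ax_aa^j=0\quad(j=0,1,2,\dots).
$$
Let $\mathcal Y$ be the space of real sequences on $\U'$ with $\|y\|_{\mathcal Y}=\sum_\lambda|y_\lambda|e^{3\sqrt{|\lambda|}}<\infty$. For $x\in\mathcal X$ put
$$
\phi_x(z)=\sum_{a\in Z}\frac{x_a}{a-z}.
$$

We first solve the linearized problem. For rational $\omega\in\mathcal M$, the sequence $(\omega(a)e^{-2\sqrt{|a|}})_{a\in Z}$ tends to zero. By \eqref{eq:residues}, $\Res_\lambda\omega$ is a real-linear functional of this sequence, of norm at most $C_Fe^{3\sqrt{|\lambda|}}$. The Hahn--Banach theorem gives a sequence $x^\lambda$ with $\sum_a|x^\lambda_a|e^{2\sqrt{|a|}}\le C_Fe^{3\sqrt{|\lambda|}}$ and
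$$
\re\sum_ax_a^\lambda\,\omega(a)=\Res_\lambda\omega\qquad\text{for all rational }\omega\in\mathcal M.
$$
The choices $\omega=z^j$ and $\omega=iz^j$ show that $x^\lambda\in\mathcal X$. The choice $\omega=1/(z-\mu)$ with $\mu\in\U'$ shows that $\re\phi_{x^\lambda}(\mu)$ equals $1$ for $\mu=\lambda$ and $0$ otherwise. Hence $Ty=\sum_\lambda y_\lambda x^\lambda$ defines a bounded real-linear map $T:\mathcal Y\to\mathcal X$ with
\begin{equation}\label{eq:rightinverse}
\re\phi_{Ty}=y\quad\text{on }\U'.
\end{equation}

Next we estimate $\phi_x$. Since all moments of $x$ vanish, $z^j\phi_x(z)=\sum_ax_aa^j/(a-z)$ for every $j\ge0$. Moreover $\sup_{t\ge0}t^je^{-2\sqrt t}=j^{2j}e^{-2j}$. Taking $j=\lfloor\sqrt{|z|}\rfloor$, we obtain
$$
|\phi_x(z)|\le\frac{e^{2-2\sqrt{|z|}}}{\dist(z,Z)}\,\|x\|_{\mathcal X}.
$$
By Lemma~\ref{lem:zeros}(a), $\dist(\lambda,Z)\ge c(1+|\lambda|)^{-b-2}$ for $\lambda\in\U'$. It follows that
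$$
\mathcal Q(y,y')=\big(\re(\phi_{Ty}(\lambda)\overline{\phi_{Ty'}(\lambda)})\big)_{\lambda\in\U'}
$$
is a bounded bilinear map from $\mathcal Y\times\mathcal Y$ to $\mathcal Y$. By the contraction principle, the equation
$$
2y+\mathcal Q(y,y)=t\,\mathbf 1_{\{\lambda_*\}}
$$
has a solution $y\in\mathcal Y$ for every real $t$ of sufficiently small modulus.

Put $H_t=F\cdot(1+\phi_{Ty})$. By \eqref{eq:divide}, the series defining $F\phi_{Ty}$ converges in $\ft$, so $H_t\in\ft$. By \eqref{eq:rightinverse},
$$
|H_t|=|F|\ \text{ on }\U,\qquad|H_t(\lambda_*)|^2=(1+t)|F(\lambda_*)|^2.
$$
Since $F(\lambda_*)\ne0$, the functions $H_t$ are pairwise inequivalent.
\end{proof}

\subsection{Lattices and Baire category}

For every $\U$, the determined functions form a $G_\delta$ set. Indeed, two entire functions with the same modulus on $B_1$ are equivalent. So $F$ fails to be determined exactly when, for some integer $m\ge1$, there is an $H$ with
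$$
\|H\|\le m,\qquad|H|=|F|\ \text{ on }\U,\qquad\max_{B_1}\big||H|-|F|\big|\ge1/m.
$$
For each $m$ the set of such $F$ is closed, because closed balls in $\ft$ are compact for locally uniform convergence.

\begin{proof}[Proof of Corollary \ref{cor:gabor}]
Apply the Bargmann transform, and use Theorems~\ref{thm:above} and~\ref{thm:below} for the reflected lattice, which has the same density. The set $\mathcal D$ is Borel by the observation above. Since $f^{\circ}$ is arbitrary, the law of $\sum_n\sigma_n\xi_nh_n$ vanishes on all translates of the complement of $\mathcal D$ in case (1), and on all translates of $\mathcal D$ in case (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:baire}]
The set in question is a $G_\delta$ set, and it is Haar null by Theorem~\ref{thm:below}. It remains to show that it contains every polynomial $p$. Let $n\ge\max\{1,\deg p\}$, and suppose that $H\in\ft$ satisfies $|H|=|p|$ on $\U$. Subtract from $H$ its Taylor polynomial of degree $n-1$ at the origin, and divide by $z^n$. The result belongs to $\ft$ and is bounded on $\U$. Since $D^-(\U)>1$, the set $\U$ is a set of stable sampling, and hence a Liouville set \cite[Theorem 2.5]{GLR}. So $H$ is a polynomial. By \eqref{eq:markov}, $|H|^2-|p|^2$ vanishes identically, and therefore $H\sim p$.
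\end{proof}

\begin{thebibliography}{99}

\bibitem{ABW} R. Alaifari, F. Bartolucci and M. Wellershoff, \emph{Uncovering the limits of uniqueness in sampled Gabor phase retrieval: A dense set of counterexamples in $L^2(\R)$}, arXiv:2307.03940.

\bibitem{AW} R. Alaifari and M. Wellershoff, \emph{Phase retrieval from sampled Gabor transform magnitudes: counterexamples}, J. Fourier Anal. Appl. 28 (2022), Paper No. 9.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{On the Betti numbers of sign conditions}, Proc. Amer. Math. Soc. 133 (2005), 965--974.

\bibitem{Cap} L. Caporaso, \emph{Brill--Noether theory of binary curves}, Math. Res. Lett. 17 (2010), 243--262.

\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr and M. A. Taylor, \emph{Phase retrieval from a uniformly discrete point set}, arXiv:2609.28341.

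\bibitem{GL} P. Grohs and L. Liehr, \emph{On foundational discretization barriers in STFT phase retrieval}, J. Fourier Anal. Appl. 28 (2022), Paper No. 39.

\bibitem{GLinj} P. Grohs and L. Liehr, \emph{Injectivity of Gabor phase retrieval from lattice measurements}, Appl. Comput. Harmon. Anal. 62 (2023), 173--193.

\bibitem{GLR} P. Grohs, L. Liehr and M. Rathmair, \emph{Phase retrieval in Fock space and perturbation of Liouville sets}, arXiv:2308.00385.

\bibitem{GLRmulti} P. Grohs, L. Liehr and M. Rathmair, \emph{Multi-window STFT phase retrieval: lattice uniqueness}, J. Funct. Anal. 288 (2025), Paper No. 110733.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, second edition, Springer, 1990.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.

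\bibitem{Kel} O. D. Kellogg, \emph{On bounded polynomials in several variables}, Math. Z. 27 (1928), 55--64.

\bibitem{Lyu} Yu. I. Lyubarskii, \emph{Frames in the Bargmann space of entire functions}, in: Entire and Subharmonic Functions, Adv. Soviet Math. 11, Amer. Math. Soc., 1992, 167--180.

\bibitem{Seip} K. Seip, \emph{Density theorems for sampling and interpolation in the Bargmann--Fock space I}, J. Reine Angew. Math. 429 (1992), 91--106.

\bibitem{SW} K. Seip and R. Wallst\'en, \emph{Density theorems for sampling and interpolation in the Bargmann--Fock space II}, J. Reine Angew. Math. 429 (1992), 107--113.

\bibitem{SZ} W. Sun and M. Zhou, \emph{Sampling density for multi-window STFT phase retrieval}, arXiv:2611.04877.

\bibitem{Wel} M. Wellershoff, \emph{On a dense set of functions determined by sampled Gabor magnitude}, arXiv:2507.14556.

\bibitem{Xu} Z. Xu, \emph{The minimum number of measurements for almost-everywhere complex phase retrieval}, arXiv:2608.15003.

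\end{thebibliography}

\end{document}
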